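# The critical jump intensity for adaptive estimation in generalized semi-Markov regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic signal is observed over $T$ periods, at a sampling frequency between $T^{5/6}$ and $T$, in Lévy and semi-Markov noise of bounded variance. The waiting times follow a fixed regular law, rescaled to an intensity of at most $\lambda_T$. The known adaptive efficiency results require fourth-order orthogonality of the jump sizes. We determine, up to logarithmic factors in $\lambda_T$, when zero correlation suffices. On Sobolev balls of smoothness $k$ and unknown radius, Pinsker's bound is attainable below the intensity $T^{(2k+3)/(2k+1)}$, and no estimator attains it for all radii above that intensity. For $T\ln^{10}T\le\lambda_T\le T^{5/3}$, the optimal remainder in the oracle inequality is $\lambda_T^{1/2}T^{-3/2}$, up to logarithmic factors. Above the critical intensity we also find, in an explicit range, the exact trade-off between the maximal risk and the risk at zero.

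**Keywords:** semi-Markov noise; dependent jumps; oracle inequality; robust efficiency; lower bounds for adaptation.

## 1 Introduction

### 1.1 Motivations

Consider the continuous-time regression
$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le T,\tag{1}$$
where $T$ is an integer and $S$ is an unknown real 1-periodic function. The data are $(y_{i/p})_{0\le i\le pT}$, for an integer frequency $p$. The noise contains impulses of sizes $\zeta_1,\zeta_2,\dots$, which arrive at renewal times.

For Gaussian white noise, Pinsker (1980) found the exact asymptotic minimax risk, and Efromovich and Pinsker (1984) attained it adaptively. Konev and Pergamenshchikov (2012, 2015) obtained robust versions for semimartingale noise. Barbu, Beltaief and Pergamenshchikov (2017, 2019) treated semi-Markov noise with independent jump sizes.

The closest work is Barbu, Beltaief and Pergamenshchikov (2022), cited below as BBP, where the jump sizes may be dependent. Their bound for known smoothness uses only that the $\zeta_l$ are uncorrelated. Their oracle inequalities and adaptive results also use a condition, $\mathbf C_3$, under which certain mixed moments of orders three and four vanish. We ask how far this condition can be removed.

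### 1.2 Methods

We use the quadratic and robust risks
$$\mathcal R_Q(\widehat S,S)=\mathbf E_{Q,S}\|\widehat S-S\|^2,\qquad \mathcal R^*(\widehat S,S)=\sup_{Q\in\mathcal Q_T}\mathcal R_Q(\widehat S,S),$$
where $\|\cdot\|$ is the norm of $L_2[0,1]$ and the family $\mathcal Q_T$ is defined in Section 2.

The answer depends on the precision of the renewal clock. At intensity $\lambda$, the clock accumulates an error of order $\sqrt{T/\lambda}$. An oscillation of frequency $j$ written into the sequence $(\zeta_l)$ therefore stays in phase when $j\ll\sqrt{\lambda/T}$. At higher frequencies the clock randomizes its phase.

For the lower bound, we construct uncorrelated jumps that occasionally imitate a signal. The main difficulty is that a small phase error, shared by many frequencies, may still be detectable. We conceal it by randomizing the conditional covariance of the jumps. For the upper bound, we compare separated time windows and use the random phase between them in place of moment conditions.

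Several ideas come from earlier work. Constrained risk inequalities go back to Brown and Low (1996). Noise that imitates a signal also obstructs adaptation in contamination models (Liu and Gao, 2019). Blockwise shrinkage is due to Efromovich and Pinsker (1984), and our blocks are of the kind used by Cavalier and Tsybakov (2001). Taking a median over repetitions goes back to Nemirovsky and Yudin (1983).

### 1.3 Main contributions of this paper

Under the conditions of Section 2, and for merely uncorrelated jumps, we prove the following.

- The critical intensity for adaptive efficiency at smoothness $k$ is $T^{(2k+3)/(2k+1)}$, up to logarithmic factors (Theorem 5).
- For $T\ln^{10}T\le\lambda_T\le T^{5/3}$, the optimal oracle remainder is $\lambda_T^{1/2}T^{-3/2}$, up to logarithmic factors (Theorems 1 and 2).
- In an explicit range of risks above the critical intensity, linear filters give the exact trade-off between the maximal risk and the risk at zero (Theorem 4).

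In particular, for a fixed renewal law, as in BBP, adaptive efficiency needs neither $\mathbf C_3$ nor noise moments beyond the second. With $\mathbf C_3$ it is attainable at every intensity (Theorem 3). So the obstruction at high intensity comes from dropping that condition.

### 1.4 Organization of the paper

Section 2 gives the conditions. Section 3 constructs the noise for the lower bounds, and Section 4 the estimators. Section 5 states the results. Section 6 studies the noise, Section 7 proves the theorems, and the Appendix contains auxiliary lemmas.

## 2 Main conditions

The noise in (1) is
$$\xi_t=\varrho_1w_t+\varrho_2L_t+\varrho_3\sum_{l\ge1}\zeta_l\mathbf 1_{\{t_l\le t\}},\qquad t_l=\frac{\tau_1+\dots+\tau_l}{\lambda}.\tag{2}$$
Here $w$ is a standard Brownian motion, $L$ is a centred Lévy process with $\mathbf EL_1^2=1$, and the $\tau_l$ are positive and i.i.d. The objects $w$, $L$, $(\tau_l)$ and $(\zeta_l)$ are mutually independent. We call $(t_l)$ the *clock*, put $t_0=0$, and write $N(I)$ for the number of jump times in $I$.

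The next two conditions are assumed throughout.

$\mathbf H_\tau$) The law of $\tau_1$ is fixed. It has a density, mean one and a finite exponential moment. Its renewal density $\rho$ is bounded, and $\rho-1\in L_1(0,\infty)$.

$\mathbf H_p$) $c_1T^{5/6}\le p\le c_2T$ for fixed $c_1,c_2>0$.

The conditions on the jump sizes are as follows.

$\mathbf C_1$) $\mathbf E\zeta_l=0$ and $\mathbf E\zeta_l^2=1$.

$\mathbf C_2$) $\mathbf E\zeta_l\zeta_{l'}=0$ for $l\ne l'$.

$\mathbf C_3$) $\mathbf E\zeta_l^4\le\varkappa$ for a fixed $\varkappa$, and every monomial in the $\zeta_l$ of degree three or four in which some variable has exponent one has mean zero.

Fix $\varsigma>0$, $\lambda_*>0$ and a sequence $\lambda_T\ge\lambda_*$. The family $\mathcal Q_T$ consists of the laws of (2) that satisfy $\mathbf C_1$, $\mathbf C_2$ and
$$\lambda_*\le\lambda\le\lambda_T,\qquad \varrho_1^2+\varrho_2^2+\lambda\varrho_3^2\le\varsigma .$$

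**Remark 1.** Condition $\mathbf H_\tau$ holds for the exponential law. After rescaling, it also holds under conditions $\mathbf H_1$–$\mathbf H_4$ of BBP; see their (13) and (23). Condition $\mathbf H_p$ is their $\mathbf H_5$. We have moved their fourth-moment requirement from $\mathbf C_1$ to $\mathbf C_3$, and we keep the variance bound constant.

Put
$$\ell=\ln T,\qquad \delta=1/\ell,\qquad J=\max\big(1,\sqrt{\lambda_T/T}\big),\qquad e_j(t)=e^{2\pi ijt}.$$
We always take $T$ sufficiently large. Constants $c,C$ may depend on fixed parameters, but not on $T$, $\lambda_T$, $Q$ or $S$. For vectors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and the Hermitian product.

## 3 Jump sizes that imitate a signal

Fix $0<\varepsilon<1/2$ and an integer $\nu_0$. Let an integer $d$, disjoint bands $B_1,\dots,B_{\nu_0}\subset\{1,\dots,d\}$ and amplitudes $\mu_\nu>0$ depend on $T$ so that, for each $\nu$,
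$$|B_\nu|\asymp d\to\infty,\qquad \frac{T\mu_\nu^2}{d}\to\infty,\qquad T\mu_\nu^2=O(J\ell^{-3}),\qquad d\mu_\nu=O(1).\tag{3}$$
These conditions imply $d=o(J\ell^{-3})$. Take
$$\lambda=\lfloor\lambda_T\rfloor\sim TJ^2,\qquad \varrho_1^2=\varepsilon\varsigma,\qquad \varrho_2=0,\qquad \lambda\varrho_3^2=\varsigma_3:=(1-\varepsilon)\varsigma .$$
With $T_1=T+1$, set
$$K_\nu=\frac{T_1\mu_\nu^2}{2|B_\nu|\varsigma_3},\qquad \pi_\nu=\frac{1-\varepsilon}{K_\nu}.$$
Then $\pi_\nu\to0$ and $K_\nu d=O(J\ell^{-3})$. Let the *label* $\iota$ equal $\nu$ with probability $\pi_\nu$, and $0$ with the remaining probability.

**Random covariances.** Index $\mathbb C^{T_1}$ cyclically by $m=0,\dots,T$, and let $u=T_1^{-1/2}(1,\dots,1)$. Define a positive definite matrix $\Lambda$ by
$$|\Lambda^{-1/2}x|^2=|x|_*^2:=|x|^2+\sum_{1\le h\le T_1/2}\frac{T_1}{h^2}\,|x(\cdot+h)-x|^2 .$$
The eigenvalue of $\Lambda^{-1}$ at the discrete frequency $\kappa$ is $1+\sum_h4T_1h^{-2}\sin^2(\pi\kappa h/T_1)$. For $1\le|\kappa|\le T_1/2$, the terms with $h\le T_1/(2|\kappa|)$ contribute at least $4|\kappa|$. Hence $\operatorname{tr}\Lambda\le C\ell$.

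Independently for each band, and independently of $\iota$, take $T_1\times T_1$ matrices $(\Xi_{ab})_{a,b\ge0}$. All real and imaginary parts of their entries are independent standard normal variables. For $j$ in the band put
$$\Delta_j^0=\ell^{-2}\operatorname{Herm}\sum_{a,b\ge0}\Big(\frac j{2d}\Big)^{a+b}\Lambda^{1/2}\Xi_{ab}\Lambda^{1/2},\tag{4}$$
where $\operatorname{Herm}A=(A+A^*)/2$. The Hilbert–Schmidt norm of $\Lambda^{1/2}\Xi_{ab}\Lambda^{1/2}$ has second moment $2(\operatorname{tr}\Lambda)^2$. Therefore
$$\mathbf E\max_j\|\Delta_j^0\|_{\rm op}\le C/\ell .\tag{5}$$
Set $\Delta_j=\Delta_j^0$ if this maximum over the band is at most $\varepsilon$, and $\Delta_j=0$ otherwise. By symmetry, $\mathbf E\Delta_j=0$.

**The jumps.** Given $\iota$ and the $\Delta_j$, let $z_j\in\mathbb C^{T_1}$ be independent centred circular Gaussian vectors with covariance $2\Sigma_j$, where
$$\Sigma_j=\mathrm{Id}-(1-\varepsilon)uu^*+\Delta_j+\mathbf 1_{\{\iota=\nu\}}K_\nu uu^*,\qquad j\in B_\nu .\tag{6}$$
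These matrices are nonnegative definite. For $m\lambda<l\le(m+1)\lambda$ and $0\le m\le T$, define
$$\zeta_l=\sqrt{2/\lambda}\,\sum_j\operatorname{Re}\big(z_j(m)e_j(l/\lambda)\big)+\zeta_l^\perp .\tag{7}$$
Since $d<\lambda/2$, the first term is a real-linear isometry from the vectors $(z_j)$ into $\mathbb R^{\lambda T_1}$. The vector $\zeta^\perp$ is an independent standard Gaussian vector on the orthogonal complement of its range. For $l>\lambda T_1$, take independent standard normal jumps.

We have $\mathbf E\Sigma_j=\mathrm{Id}$, so $\mathbf C_1$ and $\mathbf C_2$ hold exactly. Denote the resulting noise law by $Q^\circ\in\mathcal Q_T$.

**Remark 2.** The sequence $(\zeta_l)$ is conditionally centred Gaussian with variances at most $2$. Thus $\mathbf E\zeta_l^4\le12$ and all mixed moments of degree three vanish. Of the jump conditions in BBP, only the identities of degree four are given up.

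## 4 Model selection

Let $n=\lfloor\sqrt T\rfloor$ and $\psi_j(t)=e_j(\lceil pt\rceil/p)$. The functions $(\psi_j)_{|j|\le n}$ are orthonormal in $L_2[0,1]$. Put
$$\theta_j=\int_0^1S\bar e_j\,dt,\qquad \vartheta_j=\int_0^1S\bar\psi_j\,dt .$$
For a window $I$ with integer endpoints, the data determine
$$Y_j(I)=\frac1{|I|}\int_I\bar\psi_j\,dy=\vartheta_j+X_j(I),\qquad X_j(I)=\frac1{|I|}\int_I\bar\psi_j\,d\xi .$$
Write $\widehat\theta_j=Y_j((0,T])$.

**Blocks and weights.** Let $\Omega=\lceil\ell J\rceil$. Divide $\{j:\Omega<j\le n\}$ into consecutive blocks of sizes $d_1=\lceil\ell\rceil$, $d_{i+1}=\lfloor(1+\delta)d_i\rfloor$, truncating the last one. There are at most $C\ell^2$ blocks.

On each block $B$ we shall define an estimate $\widehat A_B\ge0$ of $|\vartheta_B|^2$. Set
$$\widehat c_j=\widehat c_{-j}=\min\big(1,\widehat A_B/|\widehat\theta_B|^2\big)\quad(j\in B),\qquad \widehat S_*=\sum_{|j|\le n}\widehat c_j\widehat\theta_je_j,\tag{8}$$
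with $\widehat c_j=1$ if $|j|\le\Omega$ or if $\widehat\theta_B=0$.

**Comparing two windows.** Divide $B$ into consecutive groups $g$ of $\Omega$ frequencies, the last possibly shorter. For $Y,Y'\in\mathbb C^B$, define the set of dominant groups
$$\mathcal D=\{g:|Y_g|^2>\ell^{-16}|Y|^2\}.$$
With $\gamma=\ell^{-36}$, put
$$F(Y,Y')=\sum_{g\notin\mathcal D}\operatorname{Re}\langle Y_g,Y'_g\rangle+\sum_{g\in\mathcal D}|Y_g|^2\,\mathbf 1_{\{|Y_g-Y_g'|\le\gamma|Y_g|\}}.\tag{9}$$
A dominant group is thus counted only when the second window reproduces it.

Let $M=\lceil\ell^2\rceil$ and $G=\lfloor T/(4M)\rfloor$. For $0\le m<M$, let $s=(4m+1)G$ and take the windows $(s-G,s]$ and $(s+G,s+2G]$. If $Y,Y'$ are their coefficient vectors on $B$, put
$$F_m=F(Y,Y')-\ell^{-6}\big(|Y|^2+|Y'|^2\big).$$
Finally, define
$$\widehat A_B=\min\big\{T,\ (1+2\delta)\big(\operatorname{median}_mF_m\big)_+\big\}.\tag{10}$$
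The only feature of $\mathcal Q_T$ used by $\widehat S_*$ is $\lambda_T$.

**An estimator under $\mathbf C_3$.** Define $\widetilde S_*$ by (8) with $\Omega=0$ and
$$\widehat A_B=\big((1+3\delta)\operatorname{Re}\langle Y,Y'\rangle-\delta|B|/T\big)_+ ,\tag{11}$$
where $Y,Y'$ come from two consecutive windows of length $\lfloor T/2\rfloor$.

## 5 Main results

For $r>0$ and an integer $k\ge1$, let
$$W_{r,k}=\Big\{S\in C^k_{per}[0,1]:\sum_{i=0}^k\|S^{(i)}\|^2\le r\Big\}.$$
Infima over $\widehat S$ run over all estimators based on the observations.

### 5.1 Oracle inequalities

Our benchmark is the best monotone linear filter:
$$\mathcal L_T(S)=\inf_c\sum_{j\in\mathbb Z}\Big((1-c_j)^2|\theta_j|^2+\frac\varsigma Tc_j^2\Big).$$
The infimum is over even sequences in $[0,1]$ that are nonincreasing in $|j|$.

**Theorem 1.** *For every $r>0$ and every sequence $\lambda_T$, uniformly over $S\in W_{r,1}$,*
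$$\mathcal R^*(\widehat S_*,S)\le\Big(1+\frac C\ell\Big)\mathcal L_T(S)+C\ell^{111}\frac JT .$$

The factor $J$ is necessary, even if the leading constant is allowed to be large.

**Theorem 2.** *Assume $T\ell^{10}\le\lambda_T\le T^{5/3}$. For all fixed $r>0$ and $C_0\ge1$, and all large $T$,*
$$\inf_{\widehat S}\sup_{S\in W_{r,1}}\big(\mathcal R^*(\widehat S,S)-C_0\mathcal L_T(S)\big)\ge\frac{\varsigma J}{\ell^4T}.$$

Under $\mathbf C_3$ this factor disappears.

**Theorem 3.** *For every $r>0$ and every sequence $\lambda_T$, uniformly over $S\in W_{r,1}$ and over those $Q\in\mathcal Q_T$ that satisfy $\mathbf C_3$,*
$$\mathcal R_Q(\widetilde S_*,S)\le\Big(1+\frac C\ell\Big)\mathcal L_T(S)+\frac{C\ell^3}T .$$

### 5.2 Robust asymptotic efficiency

Pinsker's risk is
$$\mathcal P_T(r,k)=((2k+1)r)^{1/(2k+1)}\Big(\frac{k\varsigma}{\pi(k+1)T}\Big)^{2k/(2k+1)} .$$
When $r$ and $k$ are known, the intensity plays no role. For every sequence $\lambda_T$,
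$$\inf_{\widehat S}\sup_{W_{r,k}}\mathcal R^*(\widehat S,S)\sim\mathcal P_T(r,k).\tag{12}$$
For a fixed clock this is in BBP; we check the uniformity in Section 7.4. We call an estimator *efficient on $W_{r,k}$* if its maximal robust risk there is $(1+o(1))\mathcal P_T(r,k)$.

**Theorem 4.** *Fix $r,k$. Suppose that $R_T\to0$, $T^{2k/(2k+1)}R_T\to\infty$ and $R_T\le J/(\ell^3T)$. Then*
$$\inf\Big\{\mathcal R^*(\widehat S,0):\ \sup_{W_{r,k}}\mathcal R^*(\widehat S,S)\le R_T\Big\}\sim\frac{2k^2}{\pi(k+1)(2k+1)}\,\frac\varsigma T\Big(\frac r{R_T}\Big)^{1/(2k)}.$$
*Linear filters attain this value asymptotically.*

In Gaussian white noise, by contrast, rate-optimal estimators can converge much faster at individual points (Brown, Low and Zhao, 1997).

**Theorem 5.** *Fix $k\ge1$ and put $\lambda_T^{\rm cr}=T^{(2k+3)/(2k+1)}$.*

*(i) If $\lambda_T\le\ell^{-223}\lambda_T^{\rm cr}$, then $\widehat S_*$ is efficient on $W_{r,k'}$ for all $r>0$ and $1\le k'\le k$.*

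*(ii) Let $\lambda_T\ge\ell^7\lambda_T^{\rm cr}$. If an estimator has maximal robust risk $O(T^{-2k/(2k+1)})$ on some ball $W_{r,k}$, then*
$$\liminf_{T\to\infty}T^{2k/(2k+1)}\mathcal R^*(\widehat S,0)>0 .$$
*Consequently it is not efficient on $W_{r',k}$ for small $r'$, and it misses the minimax rate on every $W_{r',k'}$ with $k'>k$.*

**Remark 3.** If $\lambda_T\le T^{1+o(1)}$, then $\widehat S_*$ is efficient on all Sobolev balls. If $\lambda_T\ge T^{1+a}$ for some $a>0$, no estimator is even rate-optimal on all of them. We have not optimized the powers of $\ell$, and the logarithmic window around $\lambda_T^{\rm cr}$ remains open.

### 5.3 Big data analysis

Suppose $S=\sum_{j\ge1}\beta_j\mathbf u_j$, where $(\mathbf u_j)$ is a known orthonormal basis of $L_2[0,1]$. By Parseval's identity, estimating $\beta$ in squared Euclidean loss is equivalent to estimating $S$. Theorems 1–5 therefore also hold for the coefficients in the model of BBP with a complete orthonormal dictionary.

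## 6 Stochastic calculus for generalized semi-Markov processes

**Lemma 1.** *Let $h$ be a complex integrand that is a measurable function of time and the clock. Suppose $|h|\le h_0$ for a nonrandom $h_0\in L_2$. Then*
$$\mathbf E\int h\,d\xi=0,\qquad \mathbf E\Big|\int h\,d\xi\Big|^2\le C\int h_0^2\,dt .$$
*Moreover, $\mathbf E|\widehat\theta_j-\vartheta_j|^2\le(1+C/T)\varsigma/T$, and $\mathbf E|\langle X(I),x\rangle|^2\le C|x|^2/|I|$ for nonrandom $x$.*

*Proof.* Given the clock, the integral is centred and has second moment
$$(\varrho_1^2+\varrho_2^2)\int|h|^2dt+\varrho_3^2\sum_l|h(t_l)|^2 .$$
The mean measure of the clock has density $\lambda\rho(\lambda t)\le C\lambda$, which gives the first bound. The other two follow from $|\psi_j|=1$, from $\mathbf EN((0,T])\le\lambda T+C$, and from orthonormality. ∎

The first proposition shows that the noise of Section 3 imitates a signal. Let
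$$f_\nu=\sqrt2\sum_{j\in B_\nu}\operatorname{Re}(\alpha_je_j),$$
where the $\alpha_j$ are i.i.d. centred circular Gaussian variables, independent of the noise, with $\mathbf E|\alpha_j|^2=\mu_\nu^2/|B_\nu|$.

**Proposition 1.** *Assume (3). Let $\mathbf P_\nu$ be the law of the data with random signal $f_\nu$ and noise $Q^\circ$. Let $\mathbf P'_\nu$ be their law with signal zero and noise $Q^\circ$ conditioned on $\iota=\nu$. Then $\mathrm{TV}(\mathbf P_\nu,\mathbf P_\nu')\to0$.*

*Proof.* Drop the index $\nu$ from $f$, $\mu$ and $K$. Since $\mathbf P(\iota=0)\to1$, we may assume $\iota=0$ under $\mathbf P_\nu$. We use twice the following fact: translating a standard Gaussian sequence by a vector $x$ changes its law by at most $|x|/2$ in total variation.

*Step 1: moving the signal into the jumps.* Let $\chi_m=t_{m\lambda}-m$ be the clock error after $m$ periods. For $m\lambda<l\le(m+1)\lambda$ put $\tilde t_l=l/\lambda+\chi_m$. Then $\mathbf E(t_l-\tilde t_l)^2\le C/\lambda$.

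Let $\mathbf P''$ be the law of the data with signal zero, label $0$, and $\zeta_l$ replaced by $\zeta_l+f(\tilde t_l)/(\lambda\varrho_3)$ for $l\le\lambda T_1$. This law is only an intermediate object and need not come from $\mathcal Q_T$.

Let $\mathcal N$ be the event that $t_{\lambda T_1}>T$ and that $N(I)\le C_1\lambda/p$ for each of the $pT$ sampling cells $I$. Here $C_1$ is the constant of Lemma 3. Since $\lambda/p\ge cJ^2\ge\ell^6$, that lemma and Chebyshev's inequality give
$$\mathbf P(\mathcal N^c)\le CT/\lambda+pTe^{-\lambda/p}\to0 .$$

Condition on $f$, $\zeta$ and the clock. Under both laws the increments of $y$ are then independent Gaussian variables with variance $\varrho_1^2/p$. On $\mathcal N$, their means on a cell $I$ with right endpoint $x$ differ by
$$\Psi_I=\int_I(f(t)-f(x))\,dt+f(x)\Big(\frac1p-\frac{N(I)}\lambda\Big)+\frac1\lambda\sum_{t_l\in I}\big(f(x)-f(\tilde t_l)\big).$$
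The process $f$ is independent of the clock and satisfies
$$\mathbf Ef(t)^2=\mu^2,\qquad \mathbf E(f(t)-f(t'))^2\le(2\pi d\mu)^2(t-t')^2 .$$
Apply Lemma 3 to the middle term of $\Psi_I$, and the Cauchy–Schwarz inequality to the other two. This gives
$$\mathbf E\,\mathbf 1_{\mathcal N}\,p\sum_I\Psi_I^2\le C\mu^2\frac{pT}\lambda+Cd^2\mu^2\Big(\frac T{p^2}+\frac T\lambda\Big).$$
By (3) and $\mathbf H_p$, the right side tends to zero. Hence $\mathrm{TV}(\mathbf P_\nu,\mathbf P'')\to0$.

*Step 2: concealing the clock error.* Condition on the clock, and put $u_j(m)=T_1^{-1/2}e_j(\chi_m)$. By (7), the modification in Step 1 adds $\sqrt{T_1/\varsigma_3}\,\alpha_ju_j$ to $z_j$. So it adds $Ku_ju_j^*$ to $\Sigma_j$, whereas the label $\nu$ adds $Kuu^*$.

Given the matrices $\Sigma_j$ and the clock, the data are generated in the same way under $\mathbf P''$ and $\mathbf P'_\nu$. By (5), it therefore suffices to compare the conditional laws of
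$$\big(\Delta_j^0+K(u_ju_j^*-uu^*)\big)_{j\in B_\nu}\quad\text{and}\quad(\Delta^0_j)_{j\in B_\nu}.\tag{13}$$

Put $\varphi_m=2\pi d\chi_m$ and $x_a(m)=T_1^{-1/2}(i\varphi_m)^a/a!$. Then $x_0=u$ and $u_j=\sum_{a\ge0}(j/d)^ax_a$. By (4), the first family in (13) is obtained from the second, for all $j$ at once, by the translation
$$\Xi_{ab}\mapsto\Xi_{ab}+K\ell^2\,2^{a+b}\Lambda^{-1/2}x_ax_b^*\Lambda^{-1/2},\qquad(a,b)\ne(0,0).$$
Since $|u|_*=1$, the squared norm of this translation is
$$K^2\ell^4\big((1+\Gamma_*)^2-1\big),\qquad \Gamma_*=\sum_{a\ge1}4^a|x_a|_*^2 .\tag{14}$$

The sequence $(\chi_m)$ is a centred random walk with step variance $\operatorname{Var}(\tau_1)/\lambda$. Kolmogorov's inequality gives $\mathbf P(\max_m|\varphi_m|>1)\le Cd^2/J^2\to0$. Outside this event, $|\varphi_m^a-\varphi_{m'}^a|\le a|\varphi_m-\varphi_{m'}|$. Hence $|x_a|_*\le|x_1|_*/(a-1)!$, and so $\Gamma_*\le C|x_1|_*^2$.

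At lag $h$, exactly $h$ of the $T_1$ differences cross the cyclic boundary. Therefore
$$\mathbf E|x_1(\cdot+h)-x_1|^2\le\frac{Cd^2}{T_1}\Big(T_1\frac h\lambda+h\frac{T_1}\lambda\Big)\le\frac{Cd^2h}\lambda .$$
Together with $\mathbf E|x_1|^2\le Cd^2T/\lambda$, this yields $\mathbf E|x_1|_*^2\le C\ell d^2/J^2$. Thus (14) is
$$O_{\mathbf P}(K^2d^2\ell^5/J^2)=O_{\mathbf P}(1/\ell).$$
The conditional distance in (13) tends to zero in probability. Averaging over the clock completes the proof. ∎

The second proposition shows that imitation fails at frequencies above $\Omega$. Fix a block $B$ and one pair of windows $(s-G,s]$, $(s+G,s+2G]$ from Section 4. Restrict all vectors to $B$, and write
$$Y=\vartheta+X,\qquad Y'=\vartheta+X',\qquad A=|\vartheta|^2,\qquad V=A+|X|^2+|X'|^2 .$$
Let $\mathcal F_t$ be generated by the *whole* sequence $(\zeta_l)$, together with $w$, $L$ and the clock up to time $t$. Let $s'$ be the first jump time after $s$. Ratios with denominator $A=0$ are read as zero.

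**Proposition 2.** *For $Q\in\mathcal Q_T$ there are an event $\mathcal E\in\mathcal F_{s+3G}$ and a variable $Z\ge0$ such that*
$$\mathbf P\big(\{s'-s\le\sqrt G\}\setminus\mathcal E\ \big|\ \mathcal F_s\big)\le C/\ell,\qquad \mathbf EZ\mathbf 1_{\mathcal E}\le C\ell^{35}J/T,$$
*and, on $\mathcal E$,*
$$|F(Y,Y')-A|\le C\ell^{-7}V+C\ell^{72}Z .\tag{15}$$

*Proof. Step 1: an independent phase.* Let $m_0=\lfloor\lambda G\rfloor$, and let $\Gamma$ be the time taken by the $m_0$ jumps that follow $s'$. Let $\mathcal G$ be generated by $\mathcal F_s$, by $s'$, and by the increments of $w$, $L$ and the clock after $s'+\Gamma$, with time measured from that moment.

By the renewal property and the stationary independent increments of $(w,L)$, the variable $\Gamma$ is independent of $\mathcal G$. The indices of the jumps after $s'+\Gamma$ do not depend on $\Gamma$. Therefore
$$\widetilde X_j:=\frac1G\int_{(s'+\Gamma,\,s'+\Gamma+G]}\bar e_j\,d\xi=\bar e_j(\Gamma)\,\eta_j,$$
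where $\eta$ is $\mathcal G$-measurable. The vectors $X$, $Y$ and the set $\mathcal D$ are also $\mathcal G$-measurable.

Put $v=\sqrt{m_0}/\lambda$, so that $c/\Omega\le v\le C\sqrt G$. Define
$$\mathcal A=\{s'-s\le\sqrt G,\ |\Gamma-m_0/\lambda|\le\ell v\}.$$
The second condition fails with probability at most $C\ell^{-2}$.

By Lemma 3, the density of $\Gamma$ is at most $C/v$. The range of $\Gamma$ on $\mathcal A$ is covered by $C\ell v\Omega$ intervals of length $1/\Omega$. Hence, for any nonnegative $\mathcal G$-measurable random function $\Phi$,
$$\mathbf E\big(\Phi(\Gamma)\mathbf 1_{\mathcal A}\mid\mathcal G\big)\le C\ell\,\sup_x\ \Omega\int_0^{1/\Omega}\Phi(x+t)\,dt .\tag{16}$$

*Step 2: the event $\mathcal E$.* Let $\mathcal E$ be the part of $\mathcal A$ on which
$$\Big|\sum_{g\notin\mathcal D}\langle Y_g,\widetilde X_g\rangle\Big|\le\ell^{-7}|Y||\widetilde X|,\qquad |X_g-\widetilde X_g|\ge2\gamma|X_g|\ \text{ for all }g\in\mathcal D.\tag{17}$$
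By (16), Lemma 5(a) and the definition of $\mathcal D$, the first inequality fails on $\mathcal A$ with conditional probability at most $C\ell\cdot\ell^{14}\ell^{-16}$. Since $|\mathcal D|\le\ell^{16}$, Lemma 5(b) bounds the corresponding probability for the second by $C\ell\cdot\ell^{16}\sqrt\gamma$. Both bounds equal $C/\ell$.

On $\mathcal A$ we have $|s'+\Gamma-(s+G)|\le C\ell\sqrt G<G$. In particular, $\mathcal E\in\mathcal F_{s+3G}$.

*Step 3: the variable $Z$.* Put $X''=X'-\widetilde X$. On $\mathcal A$, the windows defining $X'$ and $\widetilde X$ differ only inside a nonrandom set of measure $C\ell\sqrt G$. Also $|\psi_j-e_j|\le2\pi j/p$. Lemma 1 and $\mathbf H_p$ give
$$\mathbf E|X''|^2\mathbf 1_{\mathcal A}\le C\Big(\frac{n\ell}{G^{3/2}}+\frac{n^3}{p^2G}\Big)\le\frac{C\ell^4}T .$$

Let $\mathcal H=\{g:|\vartheta_g|^2>\ell^{-32}A\}$. This set is nonrandom and has at most $\ell^{32}$ elements. Define
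$$Z=|X''|^2+\sum_{g\in\mathcal H}\big(|X_g|^2+|X_g'|^2\big)+\frac{|\langle X,\vartheta\rangle|^2}A .$$
By Lemma 1,
$$\mathbf EZ\mathbf 1_{\mathcal A}\le C\big(\ell^4/T+\ell^{32}\Omega/G\big)\le C\ell^{35}J/T .$$

*Step 4: the error on $\mathcal E$.* Note first that
$$\sum_{g\in\mathcal D\setminus\mathcal H}|\vartheta_g|^2\le\ell^{-16}A .\tag{18}$$
We compare the contribution of each group to $F$ with $|\vartheta_g|^2$.

For $g\notin\mathcal D$,
$$\langle Y_g,Y_g'\rangle-|\vartheta_g|^2=\langle X_g,\vartheta_g\rangle+\langle Y_g,\widetilde X_g\rangle+\langle Y_g,X''_g\rangle .$$
The sum of the first terms equals $\langle X,\vartheta\rangle$ minus the sums over $\mathcal D\cap\mathcal H$ and $\mathcal D\setminus\mathcal H$. By (18), its modulus is at most $2\sqrt{AZ}+\ell^{-8}\sqrt A\,|X|$. By (17), the other two terms sum to at most $C\ell^{-7}V+C\sqrt{VZ}$ in modulus.

Let $g\in\mathcal D\cap\mathcal H$. If the indicator in (9) equals one, the error is at most $2|\vartheta_g||X_g|+|X_g|^2$. Otherwise the error is $|\vartheta_g|^2$, and
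$$|\vartheta_g|\le|X_g|+|Y_g|\le|X_g|+|X_g-X_g'|/\gamma .$$
These groups contribute at most $2\sqrt{AZ}+C\gamma^{-2}Z$ in total.

Let $g\in\mathcal D\setminus\mathcal H$. If the indicator equals one, then (17) gives
$$2\gamma|X_g|\le|X_g-X_g'|+|X_g''|\le\gamma|X_g|+\gamma|\vartheta_g|+|X_g''|,$$
and so $|Y_g|\le2|\vartheta_g|+|X_g''|/\gamma$. Whatever the indicators, (18) shows that these groups contribute at most $C\ell^{-16}A+C\gamma^{-2}Z$.

Since $\sqrt{VZ}\le\ell^{-7}V+\ell^7Z$, the bound (15) follows. ∎

## 7 Proofs

### 7.1 Proof of Theorem 1

We first reduce the oracle inequality to a property of $\widehat A_B$. Write $v_B=\varsigma|B|/T$.

**Lemma 2.** *Let $S\in W_{r,1}$ and $\Theta\ge\ell/T$. Suppose that on every block, with $A=|\vartheta_B|^2$,*
$$\mathbf E\big(\widehat A_B-(1+4\delta)A\big)_+\le\Theta,\qquad \mathbf E\big((1+\delta)A-\widehat A_B\big)_+\le C\delta v_B+\Theta .\tag{19}$$
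*Then the estimator (8) has risk at most $(1+C\delta)\mathcal L_T(S)+C\ell^2\Theta+C\Omega/T$.*

*Proof.* Fix a block. Put $P=\operatorname{Re}\langle\widehat\theta_B,\vartheta_B\rangle$ and
$$\mathrm{Err}(c)=|c\widehat\theta_B-\vartheta_B|^2=c^2|\widehat\theta_B|^2-2cP+A .$$
The weight $\widehat c$ minimizes $c^2|\widehat\theta_B|^2-2c\widehat A_B$ on $[0,1]$. Hence, for every $c\in[0,1]$,
$$\mathrm{Err}(\widehat c)-\mathrm{Err}(c)\le2(\widehat c-c)(\widehat A_B-P)\le2(1-c)(\widehat A_B-P)_++2c(P-\widehat A_B)_+ .$$

We have $|P-A|\le\delta A+(P-A)^2/(\delta A)$, and the last term has mean at most $C\ell/T$ by Lemma 1. So (19) implies
$$\mathbf E(\widehat A_B-P)_+\le5\delta A+C\Theta,\qquad \mathbf E(P-\widehat A_B)_+\le C\delta v_B+C\Theta .$$
Take $c=A/(A+v_B)$. Then $(1-c)A=cv_B=Av_B/(A+v_B)$, and Lemma 1 yields
$$\mathbf E\,\mathrm{Err}(\widehat c)\le(1+C\delta)\min_{0\le c\le1}\big((1-c)^2A+c^2v_B\big)+C\Theta .$$

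Now let $(c_j)$ be a monotone filter, and use the value $\bar c_B=\max_{j\in B}c_j$ in this minimum. This does not increase the bias. Each $\bar c_B$ is at most the smallest weight on the preceding block, so
$$\sum_B|B|\bar c_B^2\le d_1+(1+\delta)\sum_{j\ge1}c_j^2 .$$
Sum over the blocks and their reflections. The frequencies $|j|\le\Omega$ cost at most $C(1+\Omega)/T$.

Finally, pass from $\vartheta$ to $\theta$, both in the loss and in the bias. By Lemma 4 and the inequality $(x+y)^2\le(1+\delta)x^2+(1+\ell)y^2$, this costs a factor $1+C\delta$ and an additive term $C\ell/T$. ∎

We verify (19) for the statistic (10). Apply Proposition 2 to each pair of windows, and index the resulting objects by $m$.

Let $\mathcal B_m=\{s'-s\le\sqrt G\}\setminus\mathcal E_m$. Given the earlier events of this kind, $\mathcal B_m$ has probability at most $1/16$. So the probability that at least $M/2$ of them occur is at most $2^M16^{-M/2}=2^{-M}$. By Lemma 3, the probability that $s'-s>\sqrt G$ for some pair is at most $CMe^{-c\sqrt G}$. Thus, outside an event of probability $T^{-3}$, more than half of the $\mathcal E_m$ occur.

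We have $V\le5A+2(|Y|^2+|Y'|^2)$ and $|Y|^2+|Y'|^2\le4V$. Put
$$Z^*=C\ell^{72}\sum_mZ_m\mathbf 1_{\mathcal E_m},\qquad Z^{**}=5\ell^{-6}\sum_m\big(|X_m|^2+|X_m'|^2\big).$$
On $\mathcal E_m$, the bound (15) then gives
$$(1-5\ell^{-6})A-Z^{**}-Z^*\le F_m\le(1+3\ell^{-6})A+Z^* .$$
When more than half of the $\mathcal E_m$ occur, the median satisfies the same two bounds. Moreover,
$$\mathbf EZ^*\le C\ell^{109}J/T,\qquad \mathbf EZ^{**}\le C\ell^{-6}M|B|/G\le C\delta v_B .$$
Since $A\le r$ and $0\le\widehat A_B\le T$, the exceptional event contributes $O(T^{-2})$ to (19). Hence (19) holds with $\Theta=C\ell^{109}J/T$, and Lemma 2 proves the theorem. ∎

### 7.2 Proof of Theorem 2

We first derive a constrained risk inequality from Proposition 1.

Assume (3). Suppose that, for each $\nu$, we have $\mathcal R_{Q^\circ}(\widehat S,f)\le R$ for all real trigonometric polynomials $f$ with frequencies in $\pm B_\nu$ and $\|f\|\le(1+\varepsilon)\mu_\nu$. We claim that
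$$\mathcal R_{Q^\circ}(\widehat S,0)\ge\frac{2(1-\varepsilon)^2\varsigma}{T+1}\sum_\nu|B_\nu|\Big(1-\frac{\sqrt R}{\mu_\nu}-o(1)\Big)_+^2,\tag{20}$$
where the $o(1)$ does not depend on $\widehat S$ or $R$.

Let $\phi=\min(1,\|\widehat S\|/\mu_\nu)$. Since $|B_\nu|\to\infty$, we have $\|f_\nu\|/\mu_\nu\to1$ in probability. On the event $\|f_\nu\|\le(1+\varepsilon)\mu_\nu$, use the inequality
$$\phi\ge\min(1,\|f_\nu\|/\mu_\nu)-\|\widehat S-f_\nu\|/\mu_\nu .$$
It shows that the mean of $\phi$ under $\mathbf P_\nu$ is at least $1-\sqrt R/\mu_\nu-o(1)$. By Proposition 1, the same holds for its mean $\mathbf E'_\nu\phi$ under $\mathbf P_\nu'$. The label $\nu$ contributes at least $\pi_\nu\mu_\nu^2(\mathbf E_\nu'\phi)^2$ to the risk at zero. Since $\pi_\nu\mu_\nu^2=2(1-\varepsilon)^2\varsigma|B_\nu|/T_1$, the claim follows.

Now take $\varepsilon=1/4$ and a single band, with
$$d=\lfloor J/\ell^4\rfloor,\qquad B_1=\{1,\dots,d\},\qquad \mu_1^2=d\ell/T .$$
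Since $\ell^5\le J\le T^{1/3}$, the conditions (3) hold and $d\mu_1\to0$. So the polynomials above belong to $W_{r,1}$. They satisfy $\mathcal L_T(f)\le(2d+1)\varsigma/T$, while $\mathcal L_T(0)=0$.

Suppose that the theorem fails for arbitrarily large $T$. Then some estimators satisfy the hypothesis of (20) with $R=O(d/T)=o(\mu_1^2)$, and have risk at zero below $\varsigma J/(\ell^4T)$. But (20) bounds that risk from below by $(9/8-o(1))\varsigma J/(\ell^4T)$. This is a contradiction. ∎

### 7.3 Proof of Theorem 3

Let $I,I'$ be the two windows in (11). Then
$$\langle X,X'\rangle=|I|^{-2}\int_I\int_{I'}\mathsf k(t,t')\,d\xi_{t'}\,d\xi_t,\qquad \mathsf k(t,t')=\sum_{j\in B}\bar\psi_j(t)\psi_j(t'),$$
and $\iint|\mathsf k|^2=|B||I|^2$. Split $\xi$ into its Lévy part and its impulse part. This gives four terms.

Given the clock, the impulse–impulse term is
$$\varrho_3^2\sum_{t_l\in I,\ t_{l'}\in I'}\mathsf k(t_l,t_{l'})\zeta_l\zeta_{l'} .$$
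By $\mathbf C_3$, the products $\zeta_l\zeta_{l'}$ in this sum are orthogonal and have second moments at most $\varkappa$. Pairs of jump times have mean density $\lambda^2\rho(\lambda t)\rho(\lambda(t'-t))\le C\lambda^2$. So this term has second moment at most $C\iint|\mathsf k|^2$. The other three terms satisfy the same bound by independence and $\mathbf C_2$. Hence
$$\mathbf E|\langle X,X'\rangle|^2\le C|B|/T^2 .$$

Apply $|x|\le a+|x|^2/(4a)$ to the three error terms of $\langle Y,Y'\rangle$, and use Lemma 1 for the two linear ones. We obtain
$$|\operatorname{Re}\langle Y,Y'\rangle-A|\le\frac\delta2\Big(A+\frac{|B|}T\Big)+Z,\qquad \mathbf EZ\le\frac{C\ell}T .$$
Thus (11) satisfies (19) with $\Theta=C\ell/T$. Lemma 2 with $\Omega=0$ completes the proof. ∎

### 7.4 Proof of (12) and Theorem 4

*Linear filters.* Let $c_j=(1-(|j|/\omega)^k)_+$ with $\omega\to\infty$, and put
$$\gamma_k=\int_0^1(1-x^k)^2dx=\frac{2k^2}{(k+1)(2k+1)} .$$
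For $S\in W_{r,k}$,
$$\sum_j\Big((1-c_j)^2|\theta_j|^2+\frac\varsigma Tc_j^2\Big)\le\frac r{(2\pi\omega)^{2k}}+(1+o(1))\frac{2\gamma_k\varsigma\omega}T .\tag{21}$$
By Lemmas 1 and 4, the robust risk of $\sum_{|j|\le n}c_j\widehat\theta_je_j$ is at most $1+C\delta$ times the right side, plus $C\ell/T$. At $S=0$ it is at most $(1+o(1))2\gamma_k\varsigma\omega/T$.

Minimizing (21) over $\omega$ gives the upper bound in (12), and also
$$\sup_{W_{r,k}}\mathcal L_T(S)\le(1+o(1))\mathcal P_T(r,k).\tag{22}$$
The family $\mathcal Q_T$ contains the noise $\sqrt\varsigma\,w$. For this noise the minimax risk is $(1+o(1))\mathcal P_T(r,k)$ even with continuous observations (Pinsker, 1980; see BBP, Theorem 4). This proves (12).

Next take $\omega=(1+\varepsilon)(r/R_T)^{1/(2k)}/(2\pi)$. Both $\omega/T$ and $\ell/T$ are $o(R_T)$, so the maximal risk is eventually at most $R_T$. Letting $\varepsilon\downarrow0$ gives the upper bound in Theorem 4.

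*Lower bound.* Fix $\varepsilon$ and $\nu_0$, and take
$$d=\Big\lfloor\frac{(r/R_T)^{1/(2k)}}{2\pi}\Big\rfloor,\qquad B_\nu=\Big\{j:\frac{\nu-1}{\nu_0}<\frac jd\le\frac\nu{\nu_0}\Big\},\qquad \mu_\nu^2=\frac{R_T(\nu_0/\nu)^{2k}}{(1+\varepsilon)^3}.$$
The conditions (3) hold, because
$$T\mu_\nu^2/d\asymp TR_T^{1+1/(2k)}\to\infty,\qquad T\mu_\nu^2\asymp TR_T\le J\ell^{-3},\qquad d^2\mu_\nu^2\asymp R_T^{1-1/k}=O(1).$$
A polynomial with frequencies in $\pm B_\nu$ and norm at most $(1+\varepsilon)\mu_\nu$ has squared Sobolev norm at most $(1+o(1))r/(1+\varepsilon)$. It therefore lies in $W_{r,k}$. By (20), every estimator with maximal risk at most $R_T$ satisfies
$$\mathcal R^*(\widehat S,0)\ge\frac{2(1-\varepsilon)^2\varsigma d}T\Big[\frac1{\nu_0}\sum_{\nu=1}^{\nu_0}\big(1-(1+\varepsilon)^{3/2}(\nu/\nu_0)^k\big)_+^2-o(1)\Big].$$
Let $T\to\infty$, then $\nu_0\to\infty$ and $\varepsilon\downarrow0$. The bracket tends to $\gamma_k$, which gives the stated constant. ∎

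### 7.5 Proof of Theorem 5

In case (i), $\ell^{111}J=o(T^{1/(2k+1)})$. The remainder in Theorem 1 is therefore $o(\mathcal P_T(r,k'))$ for every $k'\le k$. Efficiency follows from (22).

In case (ii), $J\ge\ell^{7/2}T^{1/(2k+1)}$. Put $x_T=T^{2k/(2k+1)}\mathcal R^*(\widehat S,0)$ and suppose that $\liminf x_T=0$. Choose $\kappa_T\to\infty$ with $\kappa_T\le\sqrt\ell$ and $\liminf\kappa_Tx_T=0$.

The sequence $R_T=\kappa_TT^{-2k/(2k+1)}$ satisfies the hypotheses of Theorem 4, and it eventually exceeds the maximal risk of $\widehat S$ on $W_{r,k}$. Hence $x_T\ge c\kappa_T^{-1/(2k)}$, a contradiction.

The remaining assertions follow because $0$ belongs to every Sobolev ball, and because Pinsker's constant tends to zero with the radius. ∎

## Appendix

### A.1 Properties of the clock

**Lemma 3.** *There is a constant $C_1$ such that, for every interval $I\subset(0,\infty)$ with $x=\lambda|I|\ge1$,*
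$$\mathbf E(N(I)-x)^2\le Cx,\qquad \mathbf P(N(I)>C_1x)\le e^{-x},\qquad \mathbf P(N(I)=0)\le Ce^{-cx}.$$
*Moreover, the density of $\tau_1+\dots+\tau_m$ is at most $C/\sqrt m$.*

*Proof.* Rescale to $\lambda=1$. Since $\rho-1\in L_1$, we have $\mathbf EN(I)=x+O(1)$ and
$$\mathbf EN(I)(N(I)-1)=2\iint_{t<t',\ t,t'\in I}\rho(t)\rho(t'-t)\,dt'\,dt=x^2+O(x).$$
This proves the first bound.

If $N(I)>m$, the $m$ waiting times after the first jump in $I$ sum to at most $x$. This has probability at most $e^x(\mathbf Ee^{-\tau_1})^m$, which gives the second bound.

Decomposing according to the last jump before $I$,
$$\mathbf P(N(I)=0)\le\mathbf P(\tau_1>x)+\sup\rho\int_x^\infty\mathbf P(\tau_1>t)\,dt\le Ce^{-cx}.$$

Finally, the density of $\tau_1$ is bounded by $\sup\rho$. For i.i.d. variables with bounded density and finite variance, the densities of the standardized sums converge uniformly to the normal density (Feller, 1971, XV.5). This gives the last assertion. ∎

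### A.2 Properties of the Fourier coefficients

**Lemma 4.** *For $S\in W_{r,1}$,*
$$\sum_{|j|\le n}|\vartheta_j-\theta_j|^2+\sum_{|j|>n}|\theta_j|^2\le C/T .$$

*Proof.* Let $S_n=\sum_{|j|\le n}\theta_je_j$, and let $\check S_n(t)=S_n(\lceil pt\rceil/p)=\sum_{|j|\le n}\theta_j\psi_j(t)$. Then $\|S-S_n\|^2\le r/(2\pi n)^2$ and $\|S_n-\check S_n\|^2\le r/p^2$. The numbers $\vartheta_j-\theta_j$ are the coefficients of $S-\check S_n$ in the system $(\psi_j)$. Apply Bessel's inequality. ∎

### A.3 Properties of random phases

**Lemma 5.** *Let $U$ be uniform on an interval of length $1/\Omega$.*

*(a) For complex numbers $(a_j)_{j\in B}$ and the groups of Section 4,*
$$\mathbf E\Big|\sum_ja_je_j(U)\Big|^2\le C\sum_g\Big(\sum_{j\in g}|a_j|\Big)^2 .$$

*(b) Let $x,\eta$ be vectors indexed by finitely many frequencies $j\ge\Omega$, and put $\eta^U=(\bar e_j(U)\eta_j)_j$. For $0<a\le1/2$,*
$$\mathbf P\big(|x-\eta^U|<a|x|\big)\le C\sqrt a .$$

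*Proof.* (a) The density of $U$ is at most $\pi^2/4$ times a translate of the Fejér kernel $\Omega(\sin(\pi\Omega t)/(\pi\Omega t))^2$. The Fourier transform of this kernel at frequency $j$ is $(1-|j|/\Omega)_+$. So the left side is at most
$$C\sum_{|j-j'|<\Omega}|a_j||a_{j'}| .$$
Only equal or adjacent groups contribute to this sum, which proves (a).

(b) We may assume that $x,\eta\ne0$. Let $U'$ be an independent copy of $U$. If the event occurs for both $U$ and $U'$, then $|\eta^U-\eta^{U'}|\le2a|x|\le4a|\eta|$. In that case the indices with $|e_j(U-U')-1|\le6a$ carry at least half of the weights $|\eta_j|^2/|\eta|^2$.

For $j\ge\Omega$, the density of $jU$ modulo one is at most $2$. So each index has this property with probability at most $Ca$. By Markov's inequality, the square of the probability in (b) is at most $2Ca$. ∎
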